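\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\dimH}{dim_H}
\DeclareMathOperator{\dimloc}{dim_{loc}}
\DeclareMathOperator{\K}{K}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bP}{\boldsymbol{\Pi}}
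\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\GP}{\Game\bP^0_3}
\newcommand{\pr}{\mathrm{p}}

\title{The Complexity of Prescribing Local Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithmic dimension is the lower local dimension of a Borel measure on $\R^n$. We study the inverse problem, raised by Buczolich and Seuret, of deciding whether a given function is everywhere equal to the lower local dimension of some Borel measure. Our main theorem determines the exact complexity of this problem for $[0,\infty]$-valued functions presented as lower limits of continuous functions. The problem is complete for the game class $\GP$ when $n=1$, and it is $\bS^1_2$-complete when $n\geq2$, even for functions with at most four values. Thus, for $n\geq 2$, local dimension functions have no characterization lower in the projective hierarchy than their definition. In contrast, a Baire class one function into $[0,n]$ is a local dimension function exactly when it dominates a relativized algorithmic dimension.
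\end{abstract}

\section{Introduction}

Algorithmic dimension assigns a number $\dim(x)$ to each point $x\in\R^n$, and the point-to-set principle~\cite{LL18} recovers the Hausdorff dimension of any set from the relativizations $\dim^A$ of this function. J.~Lutz and N.~Lutz~\cite{LL20} showed that $\dim$ is also a classical object: it is the lower local dimension of every locally optimal outer measure. One of these, obtained from Levin's $\mathbf{m}$, is a Borel measure. Call a function \emph{realizable} if it agrees at every point with the lower local dimension of a Borel measure. Then each $\dim^A$ is realizable, and every realizable function dominates some $\dim^A$. The algorithmic dimensions therefore form the floor of the class of realizable functions. This paper concerns the rest of that class.

The problem of describing this class comes from multifractal analysis. Its analogue for pointwise H\"older exponents of functions has a simple answer, due to Jaffard~\cite{Jaff95} and to Daoudi, L\'evy V\'ehel, and Meyer~\cite{DLM98}: the possible exponents are the lower limits of sequences of nonnegative continuous functions. Buczolich and Seuret~\cite{BS14} found that measures are more constrained, obeying for instance an intermediate value theorem, and they asked how their local dimensions can be characterized and prescribed. Seuret's survey~\cite[Section~2]{Seur20} poses two open problems: which functions are realizable, and can a realizing measure be built explicitly? The constructions in~\cite{BS14,Barr15} prescribe the dimensions of the level sets of a local dimension function, rather than the function itself.

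In Section~\ref{sec:baire} we show that, for Baire class one functions into $[0,n]$, domination of some $\dim^A$ is the only constraint. One might hope to handle all functions by adding conditions like the intermediate value theorem. Our main theorem says exactly how complicated a complete list of conditions has to be, and the answer depends on $n$.

In Section~\ref{sec:line} we prove that realizability on the line is equivalent to winning an infinite game with a $\bP^0_3$ payoff, and that every such game can be encoded as a realizability problem. The encoding uses the local dimension $\infty$. For functions into $[0,1]$ we obtain the weaker lower bound of $\bP^1_1$-hardness.

In Section~\ref{sec:plane} we prove that realizability in $\R^n$ is $\bS^1_2$-complete for every $n\geq2$, even for functions with values in $\{5/4,7/4,2,n\}$. This is strictly harder than the problem on the line, and it is the complexity of the definition itself. The reason is connectedness. A measure whose local dimension omits a suitable value is forced to make the same choices all along a curve, and we arrange for these choices to face different tests at different points of the curve.

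The combinatorial source of the $\bS^1_2$-hardness goes back to Becker~\cite{Beck87} and Becker, Kahane, and Louveau~\cite{BKL93}. Debs and Saint Raymond~\cite{DS18} earlier encountered both $\bS^1_2$ and game classes in a problem about topological dimension.

In Section~\ref{sec:dual} we draw consequences for duality principles and for the second of Seuret's problems. For $n\geq2$ there are computably presented realizable functions that no hyperarithmetical probability measure realizes.

\section{Realizable Functions and Their Codes}\label{sec:prelim}

A \emph{measure} here is a locally finite Borel measure on $\R^n$, and $\lambda$ is Lebesgue measure. Balls are open, and logarithms have base 2. We write $a\lesssim b$ for $a=O(b)$. The bits of $z\in2^\N$ are $z_1,z_2,\ldots$, its prefix of length $i$ is $z|i$, and $\preceq$ is the prefix relation.

\begin{definition}
The \emph{(lower) local dimension} of a measure $\mu$ at $x$ is
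\[\dimloc\mu(x)=\liminf_{\rho\to0}\frac{\log\mu(B(x,\rho))}{\log\rho},\]
which is $\infty$ outside the support of $\mu$. A function $f:\R^n\to[0,\infty]$ is \emph{realizable} if there is a measure $\mu$ with $\dimloc\mu(x)=f(x)$ for all $x$.
\end{definition}

The local dimension of a finite sum of measures is the minimum of their local dimensions. Multiplication by a positive continuous density does not affect local dimension, so a nonzero measure can always be replaced by a probability measure.

For an oracle $A\subseteq\N$, let $\K^A_r(x)$ be the least prefix Kolmogorov complexity, relative to $A$, of a rational point in $B(x,2^{-r})$. The \emph{algorithmic dimension} of $x$ relative to $A$ is $\dim^A(x)=\liminf_r\K^A_r(x)/r$. The point-to-set principle~\cite{LL18} says that
\begin{equation}\label{eq:psp}
\dimH(X)=\min_{A\subseteq\N}\,\sup_{x\in X}\,\dim^A(x)
\end{equation}
for all $X\subseteq\R^n$. Let $\mathbf{m}^A$ be the measure that gives each $q\in\Q^n$ its algorithmic probability relative to $A$. The relativized main theorem of~\cite{LL20} gives $\dimloc\mathbf{m}^A=\dim^A$.

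\begin{definition}
A \emph{code} for $f:\R^n\to[0,\infty]$ is a sequence of continuous functions $f_i:\R^n\to[0,\infty)$ with $f=\liminf_if_i$. The set of all codes of realizable functions is $\LD_n$.
\end{definition}

Codes form a Polish space under locally uniform convergence in each coordinate. Every realizable function has a code: if $\mu(\R^n)\leq1$, take
\[f_i(x)=\min\Big\{i,\ -\frac1i\log\int\max\{0,1-2^i|x-x'|\}\,d\mu(x')\Big\}.\]

We refer to~\cite{Mosc09} for descriptive set theory. A set is \emph{hard} for a pointclass if every subset of $2^\N$ in the class is a continuous preimage of it, and \emph{complete} if it also belongs to the class.

\begin{observation}\label{obs:upper}
$\LD_n$ is $\bS^1_2$.
\end{observation}
\begin{proof}
The finite measures form a Polish space, and the relation $\dimloc\mu(x)=\liminf_if_i(x)$ is Borel. Membership in $\LD_n$ says that, for some $\mu$, this relation holds for all $x$.
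\end{proof}

Our reductions are continuous because of the next observation. In it, a $G_\delta$ set is presented as an intersection of a sequence of open sets, each given by a list of rational balls.

\begin{observation}\label{obs:code}
From $G_\delta$ sets $G_1,\ldots,G_k$ and rationals $a_1,\ldots,a_k\geq0$ one can compute a code for the function $x\mapsto\min\{a_j\mid x\in G_j\}$, where $\min\emptyset=\infty$.
\end{observation}
\begin{proof}
Interleaving codes gives a code for the minimum, so assume $k=1$. Write $G_1=\bigcap_j\{\psi_j>0\}$, where $1\geq\psi_0\geq\psi_1\geq\cdots\geq0$ are continuous. Fix a computable $\theta:\R\to[0,1]$ that is 1 on $[1/2,1]$ and 0 outside $(1/4,2)$, and let $\chi_0,\chi_1,\ldots$ list the functions $\theta(2^m\psi_j)$ for $(j,m)\in\N^2$. At a point of $G_1$, infinitely many $\chi_i$ equal 1. At any other point, only finitely many are nonzero. Take $f_i=a_1+i(1-\chi_i)$.
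\end{proof}

Our games have two players, Builder and Spoiler, who alternately choose moves from countable sets. A set $S$ is in $\GP$ if there is a $\bP^0_3$ set $P$ such that $\xi\in S$ exactly when Builder has a strategy that forces the play $\pi$ to satisfy $(\xi,\pi)\in P$. These games are determined~\cite{Davi64}, so $\GP\subseteq\bD^1_2$. The class $\GP$ contains the analytic and coanalytic sets, is closed under countable unions and intersections, and has a universal set~\cite[Chapter~6]{Mosc09}. Its complete sets therefore lie outside the $\sigma$-algebra generated by the analytic sets.

\section{Realizability in Baire Class One}\label{sec:baire}

We begin with a tool for assembling a measure from covers. \emph{Dyadic cubes} are half-open and have side length $|Q|\leq1$. For a family $\cF$ of dyadic cubes and a set $X$, let
\[\cF^s(X)=\sum_{Q\in\cF,\ Q\subseteq X}|Q|^s.\]

\begin{definition}
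Let $f:\R^n\to[0,n]$ and $0<s<n$. A set $X$ is \emph{$(f,s)$-null} if, for every $\varepsilon>0$, it has a cover $\cF$ by dyadic cubes such that $\cF^s(\R^n)<\varepsilon$ and
\begin{equation}\label{eq:null}
\cF^s(B(x,\rho))=O(\rho^b)\text{ as }\rho\to0,\quad\text{for each $x\in\R^n$ and each }b<f(x).
\end{equation}
\end{definition}

Finite covers satisfy~\eqref{eq:null} trivially. Hence every subset of a compact set of Hausdorff dimension less than $s$ is $(f,s)$-null.

\begin{lemma}\label{lem:glue}
Let $f:\R^n\to[0,n]$. Suppose that, for each rational $s\in(0,n)$, the set $\{f\leq s\}$ is $G_\delta$ and the set $\{f<s\}$ is a countable union of $(f,s)$-null sets. Then $f$ is realizable.
\end{lemma}
\begin{proof}
List the null sets with their exponents as $(X_j,s_j)$, $j\geq1$, so that each pair occurs infinitely often and each rational in $(0,n)$ occurs as an exponent. Write $\{f\leq s\}$ as the intersection of decreasing open sets $U_{s,k}$, and let
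\[U_j=\bigcap\{U_{s_i,j}\mid i\leq j\text{ and }s_i\geq s_j\}\supseteq X_j.\]

Fix $j$, and let $s=s_j$. Partition $U_j$ into the maximal dyadic cubes $W$ satisfying $|W|\leq2^{-j^2}$ and $\diam W\leq\dist(W,\R^n\setminus U_j)$. This partition is locally finite in $U_j$. For each $W$, take a cover of $X_j$ as in the definition with $\varepsilon=|W|^n$. Its cubes are smaller than $W$, so those inside $W$ form a cover $\cF_W$ of $X_j\cap W$. Let $\cG_W$ consist of the maximal dyadic cubes $Q\subseteq W$ with $\cF_W^s(Q)\geq|Q|^s$. These are disjoint and cover $X_j\cap W$, and $\cG_W^s\leq\cF_W^s$ on all sets. Let $\mu_j$ spread mass $|Q|^s$ uniformly over each $Q\in\bigcup_W\cG_W$. Then $\mu_j(W)\leq|W|^n$. We claim the following, where $\rho\leq1$ and $C$ depends only on $n$.
\begin{enumerate}[(a)]
\item $\mu_j(B(x,\rho))\leq C\rho^{s_j}$ for all $x$.
\item $\mu_j(B(x,\rho))\leq C\rho^n$ for all $x\notin U_j$.
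\item $\mu_j(B(x,\rho))=O(\rho^b)$ for each $x$ and each $0<b<f(x)$.
\end{enumerate}

For (a), it is enough that $\mu_j(Q)\leq|Q|^s$ for every dyadic $Q$. If $Q$ lies in a cube of some $\cG_W$, this holds because $s<n$. If $Q$ lies in $W$ but in no cube of $\cG_W$, then $\mu_j(Q)\leq\cF_W^s(Q)<|Q|^s$. If $Q$ lies in no $W$, then $\mu_j(Q)\leq\sum_{W\subseteq Q}|W|^n\leq|Q|^n$.

For (b), note that every $W$ meeting $B(x,\rho)$ lies in $B(x,2\rho)$.

For (c), by (b) and local finiteness we need only consider one $W$. Choose $C'$ with $\cF^s_W(B(x,r))\leq C'r^b$ for all $r>0$. Among the cubes of $\cG_W$ that meet $B(x,\rho)$, those of diameter at most $\rho$ have total mass at most $C'(2\rho)^b$. There are $O(1)$ others. One of diameter $d>\rho$ has mass at most $C'(2d)^b$, of which a fraction $O((\rho/d)^n)$ lies in the ball, so it contributes $O(\rho^b)$.

Now let $\mu=\lambda+\sum_j2^{-j}\mu_j$, which is locally finite by (a). Clearly $\dimloc\mu\leq n$. If $f(x)<s<n$ with $s$ rational, then for infinitely many $j$ the point $x$ lies in a cube $Q$ with $|Q|\leq2^{-j^2}$ and $\mu(Q)\geq2^{-j}|Q|^s\geq|Q|^{s+1/j}$. Hence $\dimloc\mu\leq f$.

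Conversely, let $0<b<f(x)$ with $b$ rational. For all large $j$, either $s_j>b$, so that (a) applies, or $U_j\subseteq U_{b,j}$ omits $x$, so that (b) applies. Using (c) for the finitely many remaining $j$ gives $\mu(B(x,\rho))=O(\rho^b)$.
\end{proof}

\begin{theorem}\label{thm:baire}
For a function $f:\R^n\to[0,n]$ of Baire class one, the following are equivalent.
\begin{enumerate}[(1)]
\item $f$ is realizable.
\item $\dimH\{f\leq s\}\leq s$ for all $s\geq0$.
\item There is an oracle $A$ such that $f\geq\dim^A$ everywhere.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (1)$\Rightarrow$(2) is standard and holds for every function~\cite{Falc97}. The equivalence of (2) and (3) also holds for every function, by~\eqref{eq:psp}; in the forward direction, join the oracles for the sets $\{f\leq s\}$ with $s$ rational. If (2) holds and $f$ is of Baire class one, then each $\{f<s'\}$ is $\sigma$-compact and has dimension at most $s'$. So $\{f<s\}$ is a countable union of compact sets of dimension less than $s$. Since $\{f\leq s\}$ is $G_\delta$, Lemma~\ref{lem:glue} gives (1).
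\end{proof}

\section{Realizability on the Line}\label{sec:line}

A measure on $2^\N$ can be viewed as a strategy that divides mass between the two extensions of each string. On $\R$, a ball may also contain mass from a neighboring branch of the binary tree. The next proof shows that a finite message suffices to account for each such neighbor.

\begin{lemma}\label{lem:game}
$\LD_1$ is in $\GP$.
\end{lemma}
\begin{proof}
Suppose that for each $j\in\Z$ some measure has local dimension $f$ throughout $(j/2,j/2+1)$. Restricting these measures to the intervals $[j/2+1/8,j/2+7/8]$ and adding them realizes $f$. Since $\GP$ is closed under countable intersections, it suffices to treat realizability on $(0,1)$.

A \emph{mass assignment} is a map $m:\{0,1\}^*\to[0,1]$ with $m(w)=m(w0)+m(w1)$. Through binary expansions it induces a measure $\mu$ on $[0,1]$, and every measure on $[0,1]$ of mass at most 1 arises in this way. Let $\alpha_k(z)=-\frac1k\log m(z|k)$. A dyadic rational $q=0.w1$ has \emph{rank} $k_q=|w|+1$ and two expansions $q^-=w01^\infty$ and $q^+=w10^\infty$. For nondyadic $x\in(0,1)$, let $D_k(x)$ be the set of endpoints in $(0,1)$ of the dyadic interval of length $2^{-k}$ containing $x$. Comparing balls with unions of adjacent dyadic intervals gives
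\begin{align}
\dimloc\mu(q)&=\min_\pm\,\liminf_k\alpha_k(q^\pm),\label{eq:dyadic}\\
\dimloc\mu(x)&=\liminf_k\,\min\{\alpha_k(q^\pm)\mid q\in D_k(x)\}.\label{eq:nondyadic}
\end{align}

For $k\geq k_q$, let $\beta_k(q^\pm)$ be the least of the numbers $k_q$ and $\alpha_i(q^\pm)$, $k_q\leq i\leq k$, rounded down to a multiple of $1/k_q$. This sequence is nonincreasing and has finitely many values, so it is eventually constant. If $q\in D_k(x)$, then $q\in D_i(x)$ whenever $k_q\leq i\leq k$. Moreover, the ranks of the points of $D_k(x)$ tend to infinity with $k$. It follows that~\eqref{eq:nondyadic} remains true with $\beta$ in place of $\alpha$.

Consider the following game. Builder first assigns a rational mass in $[0,1]$ to the empty string. When the current string is $w$, Builder divides its mass into nonnegative rationals $m(w0)$ and $m(w1)$. For $q=0.w1$, Builder also declares two eventually constant rational sequences $\hat\beta(q^-)$ and $\hat\beta(q^+)$ and designates one of $q^-,q^+$. Spoiler then appends a bit to $w$. Let $z$ be the resulting sequence, and let $x=0.z$. Builder wins if the following hold.
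\begin{enumerate}[(i)]
\item Whenever $k\geq k_q$ and $z|k=q^\pm|k$, the number $\hat\beta_k(q^\pm)$ equals the number $\beta_k(q^\pm)$ determined by the masses played.
\item If $z=q^\pm$, then $\liminf_k\alpha_k(z)\geq f(x)$, with equality if $z$ was designated.
\item If $z$ is not eventually constant, then $f(x)=\liminf_k\min\{\hat\beta_k(q^\pm)\mid q\in D_k(x)\}$.
\end{enumerate}
There are countably many possible moves. Condition (i) is closed. An inequality $\liminf a_k\leq\liminf b_k$ says that, for all rationals $r<r'$, if $b_k<r$ infinitely often, then $a_k<r'$ infinitely often. This is $\bP^0_3$ when the terms depend continuously on the code and the play. Hence the payoff is $\bP^0_3$.

A winning strategy for Builder defines a mass assignment. All its declarations are true by (i), since Spoiler may follow any $q^\pm$. Conditions (ii) and (iii) then say that the induced measure has local dimension $f$ on $(0,1)$. Conversely, suppose a mass assignment induces such a measure. Round the two proportions in which each $m(w)$ is divided to rationals with sum 1, with relative errors at most $2^{-|w|-1}$, and rescale so that the total mass is rational. All masses change by bounded factors, which does not affect~\eqref{eq:dyadic} or~\eqref{eq:nondyadic}. Builder wins by playing these masses, declaring truthfully, and designating a side that attains the minimum in~\eqref{eq:dyadic}.
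\end{proof}

For the converse we put games in a normal form. A \emph{position} is a binary string of even length, and a \emph{coloring} assigns to each position $p$ a natural number $c(p)\leq|p|$. In the game $G(c)$, each round consists of a bit from Spoiler followed by a bit from Builder. The \emph{value} of a play is the lower limit of the colors of its positions.

\begin{observation}\label{obs:normal}
The set of colorings $c$ for which Builder can force the value $\infty$ is $\GP$-hard.
\end{observation}
\begin{proof}
Consider a $\bP^0_3$ game with a parameter $\xi\in2^\N$. Have the players spell out their moves in unary, ignoring the bits of the waiting player, and let a player who never finishes a move lose. The payoff is still $\bP^0_3$, so its complement is a union of $G_\delta$ sets $G_m$. Choose sets $R_m$ such that $(\xi,\pi)\in G_m$ exactly when $(\xi|2k,\pi|2k)\in R_m$ for infinitely many $k$. For $|p|=2k$, let $c_\xi(p)$ be the least $m\leq2k$ with $(\xi|2k,p)\in R_m$, or $2k$ if there is none. The plays of value $\infty$ are the plays that Builder wins.
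\end{proof}

Both of our hardness proofs use the numbers
\[\ell_j=4^{(j+1)^2}\qquad\text{and}\qquad e_j=\sum_{1\leq i<j}(2i+2)\ell_i\qquad(j\geq1).\]
Note that $e_j\leq\ell_j/2$ and $e_j=o(\ell_j)$.

\begin{construction}\label{con:line}
Fix a coloring $c$.
\begin{itemize}
\item A machine reads the bits $z_{\ell_1},z_{\ell_2},\ldots$ of $z\in2^\N$ in consecutive triples $(a,d_0,d_1)$. It keeps a queue of positions, initially holding only the empty position. On each triple it removes the first position $p$ and, for $b=0,1$, appends $pab$ if $d_b=0$. If the queue is then empty, the machine \emph{restarts} by inserting the empty position. If $d_b$ is the bit $z_{\ell_j}$, we say that $j$ \emph{tests} $pab$. The tested position depends only on $z_{\ell_1},\ldots,z_{\ell_{j-1}}$, and its length is at most $2j$.
\item For a string $w$, let $\delta_w=4^{-L_w}$, where $L_w$ is $|w|$ plus the sum of $(2+c(p))\ell_j$ over all $j$ such that $\ell_j\leq|w|$, $w_{\ell_j}=1$, and $j$ tests a position $p$. Thus $|w|\leq L_w\leq|w|+e_j$ when $|w|<\ell_j$.
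\item Let $x_w=0$ for the empty string, $x_{w0}=x_w-\delta_w/2$, and $x_{w1}=x_w+\delta_w/2$. Let $H_{w0}=(x_w-\delta_w,x_w)$ and $H_{w1}=(x_w,x_w+\delta_w)$. These two intervals are disjoint and, for nonempty $w$, lie in $H_w$.
\item Let $\Psi(z)=\lim_ix_{z|i}$ and $F=\Psi(2^\N)$. Let $E$ be the $G_\delta$ set of all $\Psi(z)$ such that the machine restarts infinitely often on $z$. Define $f_c$ to be $1/4$ on $E$, $\infty$ on $F\setminus E$, and $1$ outside $F$.
\end{itemize}
\end{construction}

By Observation~\ref{obs:code}, codes for $f_c$ and $\min\{f_c,1\}$ can be computed from $c$. Since $|\Psi(z)-x_{z|i}|\leq\delta_{z|i}\leq\delta_{z|(i-1)}/4$, we have
\begin{equation}\label{eq:half}
B(\Psi(z),\rho)\subseteq H_{z|i}\qquad\text{whenever}\qquad\delta_{z|i}<4\rho\leq\delta_{z|(i-1)}.
\end{equation}

\begin{lemma}\label{lem:builder}
Let $\gamma\in\N\cup\{\infty\}$. If Builder can force a value of at least $\gamma$ in $G(c)$, then some measure has local dimension $1/4$ on $E$, at least $(3+\gamma)/4$ on $F\setminus E$, and $1$ outside $F$.
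\end{lemma}
\begin{proof}
Let $\tau$ be Builder's strategy. Call a string $w$ \emph{charged} if it has length $\ell_j$ for some $j$, it ends in 1, and $j$ tests a position consistent with $\tau$. For each charged $w$, let $\nu$ spread mass $\delta_w^{1/4}$ uniformly over $[x_w+\delta_w,x_w+2\delta_w]$. This interval lies in $H_w\setminus(H_{w0}\cup H_{w1})$, so it meets $H_{w'}$ only if $w'\preceq w$. If the tested position is $p$, the mass is at most $2^{-(3+c(p))\ell_j/2}$. In particular, $\nu$ is finite.

Fix $x=\Psi(z)$. If, on input $z$, the index $j$ tests a position $p$ consistent with $\tau$, let $\gamma_j=\min\{c(p),j\}$. Otherwise let $\gamma_j=j$. Given $i$, let $j$ be least with $\ell_j>i$. What $j$ tests is the same for all extensions of $z|i$, so the charged proper extensions of $z|i$ have total mass at most
\[2^{\ell_j-i}2^{-(3+\gamma_j)\ell_j/2}+\sum_{k>j}2^{\ell_k-i}2^{-3\ell_k/2}\leq3\cdot2^{-i-(1+\gamma_j)\ell_j/2}.\]
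Since $\delta_{z|i}\geq2^{-2(i+e_j)}$ and
\[\frac{i+(1+\gamma_j)\ell_j/2}{2(i+e_j)}\geq\frac{(3+\gamma_j)\ell_j}{4(\ell_j+e_j)},\]
this mass is at most $3\delta_{z|i}^{(1-o(1))(3+\gamma_j)/4}$. The only other mass in $H_{z|i}$ is $\delta_{z|i}^{1/4}$, which is present when $z|i$ is charged. By~\eqref{eq:half}, $\dimloc\nu(x)\geq1/4$.

After each restart, the queue holds exactly one position consistent with $\tau$ until a charged prefix of $z$ is read, and it then holds none until the next restart. If $x\in E$, then $z$ therefore has infinitely many charged prefixes $w$. Each gives $\nu(B(x,4\delta_w))\geq\delta_w^{1/4}$, so $\dimloc\nu(x)=1/4$. If $x\notin E$, then $z$ has finitely many charged prefixes, and the positions consistent with $\tau$ that are tested after the last restart lie along a single play. Hence $\liminf_j\gamma_j\geq\gamma$, and $\dimloc\nu(x)\geq(3+\gamma)/4$.

Near each point outside $F$, the measure $\nu$ has bounded density. We finish by adding the measure with density $\exp(-1/\dist(x,F))$, whose local dimension is $\infty$ on $F$ and 1 elsewhere.
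\end{proof}

\begin{lemma}\label{lem:spoiler}
Suppose that Spoiler can force a value less than $\gamma$ in $G(c)$ and that $\dimloc\mu=1/4$ on $E$. Then $\dimloc\mu(x)\leq\frac3{10}(3+k)$ for some $x\in F\setminus E$ and some integer $k<\gamma$.
\end{lemma}
\begin{proof}
Let $t=3/10$. We build $z$ one bit at a time, extending the current string $w$ as follows. If $|w|+1$ is not one of the $\ell_j$, choose a bit $d$ that minimizes $\mu(H_{wd})$. If the next bit begins a triple, choose Spoiler's move at the first position in the queue. If the next bit is a test, choose 1 exactly when $\mu(H_{w1})\leq\delta_{w1}^t$.

A step of the first kind multiplies $\mu(H_w)/\delta_w^t$ by at most $4^t/2<1$. The other steps are sparse, and each of them either multiplies this ratio by at most $4^t$ or leaves it at most 1. So the ratio is bounded. By~\eqref{eq:half}, the point $x=\Psi(z)$ has $\dimloc\mu(x)\geq t>1/4$, so $x\notin E$.

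The positions that enter the queue from the last restart on (or from the beginning, if there is no restart) form an infinite, finitely branching tree consistent with Spoiler's strategy. By K\"onig's lemma this tree contains a play, on which some color $k<\gamma$ occurs infinitely often. Thus infinitely many $j$ test a position of color $k$ and have $z_{\ell_j}=0$. For such $j$ and $w=z|(\ell_j-1)$,
\[\mu(B(x,2\delta_w))\geq\mu(H_{w1})>\delta_{w1}^t=\delta_w^{t(3+k)+o(1)}.\qedhere\]
\end{proof}

\begin{theorem}\label{thm:line}
$\LD_1$ is $\GP$-complete, and its hardness is witnessed by functions with values in $\{1/4,1,\infty\}$. Its $\bP^1_1$-hardness is witnessed by functions with values in $\{1/4,1\}$.
\end{theorem}
\begin{proof}
By determinacy and Lemmas~\ref{lem:builder} and~\ref{lem:spoiler} with $\gamma=\infty$, the function $f_c$ is realizable exactly when Builder can force the value $\infty$. The first assertion now follows from Lemma~\ref{lem:game} and Observation~\ref{obs:normal}.

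Taking $\gamma=1$ and adding $\lambda$ to the measure in Lemma~\ref{lem:builder} shows likewise that $\min\{f_c,1\}$ is realizable exactly when Builder can force a value of at least 1. Given a tree $R$ on $\N$, read Spoiler's bits as a sequence of unary numerals. Give a nonempty position color 0 if a numeral has just ended and the numerals so far form a node of $R$, and color 1 otherwise. Builder can force a value of at least 1 exactly when $R$ is well-founded, which is a $\bP^1_1$-complete condition.
\end{proof}

\section{Realizability in Higher Dimensions}\label{sec:plane}

Throughout this section, $n\geq2$. For a nonempty tree $T$ on $\{0,1\}\times\N$, let $\pr[T]$ be the set of $\zeta\in2^\N$ such that $(\zeta,h)$ is a branch of $T$ for some $h\in\N^\N$. By the normal form for $\bS^1_2$ sets, the condition $\pr[T]\neq2^\N$ is $\bS^1_2$-hard. We first translate it into a statement about sets of integers. The translation is a version of the fact that tallness of $F_\sigma$ ideals is $\bP^1_2$-complete~\cite{Beck87,BKL93,GH17}.

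Let $\sigma_1,\sigma_2,\ldots$ list the binary strings in length-lexicographic order. Let $\cN_T$ be the family of sets $N$ of positive integers for which $\{\sigma_j\mid j\in N\}$ is either an antichain or a chain $\tau_0\prec\tau_1\prec\cdots$ with the following property: for each $m<|N|$ there are $h_0,\ldots,h_{m-1}$ with $h_i\leq|\tau_i|$ and $(\tau_m|m,(h_0,\ldots,h_{m-1}))\in T$.

\begin{lemma}\label{lem:ideal}
The family $\cN_T$ has the following properties.
\begin{enumerate}[(i)]
\item A set belongs to $\cN_T$ if and only if all its finite subsets do.
\item If $\zeta\notin\pr[T]$, then $\{j\mid\sigma_j\preceq\zeta\}$ has finite intersection with every member of $\cN_T$.
\item If $\pr[T]=2^\N$, then every infinite set of positive integers has an infinite subset in $\cN_T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Passing to a subchain preserves $\tau_m|m$ and can only increase $|\tau_i|$, so $\cN_T$ is closed under subsets. Any failure of membership is witnessed by finitely many strings. This proves (i). An infinite intersection in (ii) would be an infinite chain in $\cN_T$, and K\"onig's lemma would give a branch $(\zeta,h)$ of $T$. For (iii), Ramsey's theorem gives an infinite antichain or an infinite chain of prefixes of some $\zeta$. In the latter case, choose a branch $(\zeta,h)$ of $T$ and thin the chain until $|\tau_i|\geq h_i$ for all $i$.
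\end{proof}

We now build a Cantor set of curves. As on the line, a 1 in position $\ell_j$ causes an extra contraction, but the strength of this contraction varies along the curves.

\begin{construction}\label{con:plane}
Let $g:\R\to[2,3]$ be the continuous function of period 1 that is 3 on $[0,1/4]$, is 2 on $[1/2,3/4]$, and is affine on the two intervening intervals. Let $g_j(y)=g(4^jy)$, which is $\ell_j$-Lipschitz.
\begin{itemize}
\item For a string $w$, let $\delta_w(y)=4^{-L_w(y)}$, where
\[L_w(y)=|w|+\sum_{j\,:\,\ell_j\leq|w|,\ w_{\ell_j}=1}\ell_jg_j(y).\]
Again $|w|\leq L_w(y)\leq|w|+e_j$ when $|w|<\ell_j$.
\item Define $\Phi:[0,1]\times2^\N\to\R^n$ by
\[\Phi(y,z)=\Big(y,\ \sum_{i\geq1}z_i\,\delta_{z|(i-1)}(y),\ 0,\ldots,0\Big).\]
Let $F$ be its image, let $F_w=\{\Phi(y,z)\mid y\in[0,1],\ w\preceq z\}$, and let $x_w(y)=\Phi(y,w0^\infty)$.
\item Let $Z$ be the set of $z$ for which there are infinitely many $k$ such that $z_{\ell_j}=1$ for all $j$ with $|\sigma_j|=k$. Let $E=\Phi([0,1]\times Z)$.
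\item Let $Y_T$ be the set of $y\in[0,1]$ such that $\{j\geq m\mid g_j(y)<3\}\in\cN_T$ for some $m$.
\item Define
\[f_T(x)=\begin{cases}
5/4&\text{if }x\in E,\\
7/4&\text{if }x=\Phi(y,z)\text{ with }z\notin Z\text{ and }y\notin Y_T,\\
2&\text{if }x=\Phi(y,z)\text{ with }z\notin Z\text{ and }y\in Y_T,\\
n&\text{if }x\notin F.
\end{cases}\]
\end{itemize}
\end{construction}

\begin{observation}\label{obs:geom}
Each $\delta_w$ is $\frac12$-Lipschitz, and $\dimH F\leq3/2$. If $w$ is the longest common prefix of $z$ and $z'$, then
\begin{equation}\label{eq:metric}
\tfrac14\big(|y-y'|+\delta_w(y)\big)\leq|\Phi(y,z)-\Phi(y',z')|\leq2\big(|y-y'|+\delta_w(y)\big),
\end{equation}
where $\delta_w(y)$ is read as 0 if $z=z'$.
\end{observation}
\begin{proof}
The function $\delta_w$ is constant if $|w|<\ell_1=256$. Otherwise $L_w$ is $2|w|^2$-Lipschitz, so $\delta_w$ is $3|w|^24^{-|w|}$-Lipschitz. The sum of these constants over all lengths is less than $1/2$, so the second coordinate of $\Phi$ is $\frac12$-Lipschitz in $y$. Each added bit divides $\delta$ by at least 4, so $|\Phi(y,z)-\Phi(y,z')|$ lies between $\frac23\delta_w(y)$ and $\frac43\delta_w(y)$. These facts give~\eqref{eq:metric}. By~\eqref{eq:metric}, each of the $2^i$ sets $F_w$ with $|w|=i$ is covered by $O(4^i)$ balls of radius $4^{-i}$, so $\dimH F\leq3/2$.
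\end{proof}

Thus $\Phi$ is a homeomorphism onto $F$. The set $Z$ is $G_\delta$, and $Y_T$ is $F_\sigma$ by Lemma~\ref{lem:ideal}(i). Hence the sets $\{f_T\leq s\}$ are $G_\delta$, with presentations computable from $T$. By Observation~\ref{obs:code}, a code for $f_T$ can be computed from $T$.

\begin{lemma}\label{lem:yes}
If $\pr[T]\neq2^\N$, then $f_T$ is realizable.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:glue}. For $7/4<s<n$, the set $\{f_T<s\}$ lies in the compact set $F$, whose dimension is less than $s$. So it suffices to show that $E$ is $(f_T,s)$-null for $s=5/4+\eta$, where $0<\eta\leq1/2$.

For each string $w$, cover $[0,1]$ by consecutive intervals $[y_m,y_{m+1}]$ with $y_{m+1}=y_m+\delta_w(y_m)$. By~\eqref{eq:metric}, the part of $F_w$ over such an interval is covered by $O(1)$ dyadic cubes that meet it and have sides in $[\delta_w(y_m),2\delta_w(y_m))$. Let $\cF_w$ be the resulting finite cover of $F_w$. Then $\cF_w^s(\R^n)\lesssim\max\delta_w^{s-1}$. If $x$ has first coordinate $y$, then the cubes inside $B(x,\rho)$ come from intervals inside $[y-3\rho,y+3\rho]$, so
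\begin{equation}\label{eq:tube}
\cF_w^s(B(x,\rho))\lesssim\rho\max_{|y'-y|\leq3\rho}\delta_w(y')^{s-1}.
\end{equation}

Fix $\zeta\notin\pr[T]$ and a large $j_0$, and let $M=\{j\geq j_0\mid\sigma_j\preceq\zeta\}$. For $j\in M$, let $R_j$ be the set of strings $w$ of length $\ell_j$ with $w_{\ell_j}=1$ and with $w_{\ell_k}=0$ for all $k<j$ in $M$. Then $R=\bigcup_{j\in M}R_j$ is an antichain, and every $z\in Z$ has a prefix in $R$. So $\cF=\bigcup_{w\in R}\cF_w$ covers $E$. For $w\in R_j$,
\begin{equation}\label{eq:thin}
\delta_w(y')^{s-1}\leq2^{-(1+g_j(y'))\ell_j/2-\eta\ell_j}.
\end{equation}
Hence $\cF^s(\R^n)\lesssim\sum_{j\geq j_0}2^{\ell_j}2^{-3\ell_j/2}$, which tends to 0 as $j_0\to\infty$.

It remains to check~\eqref{eq:null}. If $x\notin F$, or if $x\in F_w$ for some $w\in R$, then a small ball about $x$ meets at most one of the sets $F_{w'}$ with $w'\in R$. A smaller ball then contains no cube of $\cF$. So assume that $x=\Phi(y,z)$, where $z$ has no prefix in $R$.

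Given $\rho$, let $i$ be least with $\delta_{z|i}(y)\leq4\rho$. Note that $i\to\infty$ as $\rho\to0$. By~\eqref{eq:metric}, $F\cap B(x,\rho)\subseteq F_{z|i}$. A string $w\in R_j$ therefore contributes only if it properly extends $z|i$. There are at most $2^{\ell_j-i}$ such strings, and there are none unless $\ell_j>i$. In that case $4\rho\geq4^{-i-e_j}$, so
\begin{equation}\label{eq:scale}
2^{-\ell_j}\leq2^{-i}\leq2^{e_j+1}\rho^{1/2}.
\end{equation}
Let $\gamma_j$ be the minimum of $g_j$ on $[y-3\rho,y+3\rho]$, and let $P_j=2^{-(\gamma_j-1)\ell_j/2}$. By~\eqref{eq:tube}--\eqref{eq:scale},
\[\cF^s(B(x,\rho))\lesssim\rho^{3/2}\sum_{j\in M,\ \ell_j>i}P_j\,2^{e_j-\eta\ell_j}.\]
Since $\gamma_j\geq2$, inequality~\eqref{eq:scale} gives $P_j\leq2^{-\ell_j/2}\lesssim2^{e_j}\rho^{1/4}$. The series $\sum_j2^{2e_j-\eta\ell_j}$ converges, so $\cF^s(B(x,\rho))\lesssim\rho^{7/4}$. This settles the case $y\notin Y_T$.

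If $y\in Y_T$, then Lemma~\ref{lem:ideal}(ii) gives $g_j(y)=3$ for all large $j\in M$, hence for all $j$ in the sum once $\rho$ is small. If $\rho\geq2^{-\ell_j}$, then $P_j\leq2^{-\ell_j/2}\leq\rho^{1/2}$. Otherwise $\gamma_j\geq3-3\ell_j2^{-\ell_j}$, so $P_j\lesssim2^{-\ell_j}\lesssim2^{e_j}\rho^{1/2}$. Thus $\cF^s(B(x,\rho))\lesssim\rho^2$.
\end{proof}

For the converse we must extract combinatorial information from an arbitrary realizing measure. Fix $t=13/10$, a value that $f_T$ omits. Given a finite measure $\nu$, define the maximal functions
\[u(x,\delta)=\sup_{r>0}\frac{\nu(B(x,r))}{(r+\delta)^t}\qquad\text{and}\qquad u(x)=u(x,0).\]
Since $B(x,r)\subseteq B(x',r+|x-x'|)$, we have, for $\delta>0$ and $\delta'\geq0$,
\begin{equation}\label{eq:compare}
u(x,\delta)\leq\max\Big\{1,\frac{|x-x'|+\delta'}{\delta}\Big\}^t\,u(x',\delta').
\end{equation}
In particular, $u(x,\delta)$ is continuous on $\R^n\times(0,\infty)$.

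The next lemma says that an omitted local dimension produces a gap in the values of $u$. Its proof adapts the nested ball argument of Buczolich and Seuret~\cite[Theorem~3.3]{BS14}.

\begin{lemma}\label{lem:gap}
Suppose that $\dimloc\mu\neq t$ everywhere on $F$ and that $\dimloc\mu>t$ somewhere on $F$. For every $\Lambda>1$ there are a point $x^*\in F$ and balls $V\subseteq B$ centered at $x^*$ such that, for $\nu=\mu|_B$,
\[u(x^*)<1/\Lambda\qquad\text{and}\qquad u(x)\notin[1/\Lambda,\Lambda]\text{ for all }x\in F\cap V.\]
\end{lemma}
\begin{proof}
Suppose not, and choose $x_0\in F$ with $\dimloc\mu(x_0)>t$. Given $x_k\in F$ with $\dimloc\mu(x_k)>t$, choose $\rho_k$ so small that the maximal function $u_k$ of $\mu|_{B(x_k,\rho_k)}$ satisfies $u_k(x_k)<1/\Lambda$. By assumption there is $x_{k+1}\in F\cap B(x_k,\rho_k/4)$ with $1/\Lambda\leq u_k(x_{k+1})\leq\Lambda$. The upper bound gives $\dimloc\mu(x_{k+1})\geq t$, and hence $\dimloc\mu(x_{k+1})>t$. The lower bound gives a radius $r_k\leq2\rho_k$ with $\mu(B(x_{k+1},r_k))\geq r_k^t/(2\Lambda)$. Continue, requiring that $\rho_{k+1}\leq\min\{\rho_k,r_k\}/4$.

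The limit $x\in F$ of the $x_k$ satisfies $|x-x_k|\leq\rho_k/3$. Thus $\mu(B(x,2r_k))\geq r_k^t/(2\Lambda)$ for all $k$. For $\rho_{k+1}/2\leq r\leq\rho_k/2$ we have $B(x,r)\subseteq B(x_k,\rho_k)\cap B(x_{k+1},2r)$, so $\mu(B(x,r))\leq\Lambda(2r)^t$. Hence $\dimloc\mu(x)=t$, a contradiction.
\end{proof}

The function $u(x)$ need not be continuous along our curves. We therefore compare it with the continuous functions $v_w(y)=u(x_w(y),\delta_w(y))$. Let
\[S_w(y)=\{\Phi(y',z')\mid y'\in[0,1],\ |y'-y|\leq\delta_w(y),\ w\preceq z'\}.\]

\begin{lemma}\label{lem:escape}
There is a constant $\Lambda\geq25$ such that the following hold for every finite measure $\nu$, every string $w$, and every $y\in[0,1]$.
\begin{enumerate}[(i)]
\item Every $x\in S_w(y)$ satisfies $v_w(y)\leq\Lambda u(x)$ and $u(x,\delta_w(y))\leq\Lambda v_w(y)$.
\item Some $x\in S_w(y)$ satisfies $u(x)\leq\Lambda v_w(y)$.
\end{enumerate}
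\end{lemma}
\begin{proof}
Write $\delta=\delta_w(y)$ and $v=v_w(y)$. We may assume that $\nu\neq0$, so $v>0$. By~\eqref{eq:metric}, each $x\in S_w(y)$ is within $4\delta$ of $x_w(y)$. So~\eqref{eq:compare} gives (i), with the constant $5^t$.

For (ii), choose $y'$ uniformly from $[0,1]\cap[y-\delta,y+\delta]$. Extend $w$ to $z'$ by putting 0 in every position $\ell_j>|w|$ and independent fair bits in the other new positions. Let $\pi$ be the distribution of $\Phi(y',z')$, and let $S\subseteq S_w(y)$ be its support. If two points of $S$ have sequences that agree in exactly $m$ consecutive bits after $w$, then their distance is at least $4^{-m}\delta/8$ by Observation~\ref{obs:geom}. At least $0.9m-1$ of those $m$ bits are random. Hence, for $x\in S$ and $r\leq5\delta$,
\[\pi(B(x,r))\lesssim(r/\delta)\cdot(r/\delta)^{0.45}\lesssim(r/\delta)^t.\]

Suppose that each $x\in S$ has a radius $r<\delta$ with $\nu(B(x,r))>\Lambda vr^t$. By the $5r$-covering theorem~\cite{Matt95}, some disjoint family of these balls, with radii $r_i$, has fivefold dilates that cover $S$. Then
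\[1\lesssim\sum_i(r_i/\delta)^t\leq\frac{\nu(B(x_w(y),5\delta))}{\Lambda v\delta^t}\leq\frac{6^t}{\Lambda},\]
which is false for a large enough constant $\Lambda$. So some $x\in S$ has $\nu(B(x,r))\leq\Lambda vr^t$ for all $r<\delta$. For $r\geq\delta$ we have $\nu(B(x,r))/r^t\leq2^tu(x,\delta)\leq10^tv\leq\Lambda v$.
\end{proof}

\begin{lemma}\label{lem:no}
If $\pr[T]=2^\N$, then $f_T$ is not realizable.
\end{lemma}
\begin{proof}
Suppose that $\mu$ realizes $f_T$. Take $\Lambda$ from Lemma~\ref{lem:escape}, and then take $x^*=\Phi(y^*,z^*)$, $V$, and $\nu$ from Lemma~\ref{lem:gap}. Choose a nondegenerate interval $J\subseteq[0,1]$ containing $y^*$ and a prefix $w^*$ of $z^*$ such that $4^{-|w^*|}$ is less than half the length of $J$, and $S_w(y)\subseteq V$ for all $y\in J$ and $w\succeq w^*$.

Let $w\succeq w^*$ and $y\in J$. If $v_w(y)=1$, then Lemma~\ref{lem:escape} gives a point $x\in F\cap V$ with $1/\Lambda\leq u(x)\leq\Lambda$, which is impossible. Since $v_w$ is continuous and $J$ is connected, either $v_w<1$ throughout $J$ or $v_w>1$ throughout $J$. Call $w$ \emph{light} in the first case and \emph{heavy} in the second.

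The string $w^*$ is light, since $v_{w^*}(y^*)\leq\Lambda u(x^*)<1$. Every light string $w$ has a light one-bit extension. To see this, apply Lemma~\ref{lem:escape}(ii) at the midpoint of $J$. It gives $x=\Phi(y',z')$ with $y'\in J$, $w\preceq z'$, and $u(x)<\Lambda$. Then $u(x)<1/\Lambda$, so $z'|(|w|+1)$ is light by Lemma~\ref{lem:escape}(i).

Extend $w^*$ to a sequence $z$ by appending 1 whenever the result is light, and 0 otherwise. All the strings obtained are light. For each $y\in J$, Lemma~\ref{lem:escape}(i) gives $u(\Phi(y,z),\delta_{z|i}(y))<\Lambda$ for all large $i$. Letting $i\to\infty$ and using the gap, we obtain
\begin{equation}\label{eq:light}
u(\Phi(y,z))<1/\Lambda\qquad\text{for all }y\in J.
\end{equation}
In particular $f_T(\Phi(y,z))\geq t>5/4$, so $z\notin Z$. There are therefore infinitely many $j$ with $\ell_j>|w^*|$ and $z_{\ell_j}=0$. By Lemma~\ref{lem:ideal}(iii), some infinite set $N$ of these $j$ belongs to $\cN_T$.

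Only now do we choose a point on the curve. Let $y$ be an interior point of $J$ such that, for all large $j$, the $(j+1)$st digit of $y$ in base 4 is 2 if $j\in N$ and 0 otherwise. For large $j$ we then have $g_j(y)=2$ if $j\in N$ and $g_j(y)=3$ otherwise. So $y\in Y_T$, and $x=\Phi(y,z)$ has $f_T(x)=2$.

Let $j\in N$ be large, $w=z|(\ell_j-1)$, and $\delta=\delta_w(y)=4^{-(1+o(1))\ell_j}$. Whenever $|y'-y|\leq\delta$, we have $y'\in J$ and $2\leq g_j(y')\leq2+\ell_j\delta$, so $\delta_{w1}(y')=\delta^{3+o(1)}$ uniformly in $y'$. The string $w1$ is heavy by the choice of $z$. Hence each such $y'$ has a radius $r\geq\delta_{w1}(y')$ with
\[\nu(B(x_{w1}(y'),r))>r^t.\]
The center of this ball is within $4\delta$ of $x$. If $r\geq\delta$, then $u(x)>5^{-t}>1/\Lambda$, contrary to~\eqref{eq:light}. So all these radii are less than $\delta$.

Take a disjoint family of these balls, with radii $r_i$, whose fivefold dilates cover all the centers. The first coordinates of the centers fill an interval of length $2\delta$, so $\sum_ir_i\geq\delta/5$. It follows that
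\[\mu(B(x,5\delta))\geq\sum_ir_i^t\geq\frac\delta5\,\delta^{(3+o(1))(t-1)}=\delta^{19/10+o(1)}.\]
As $N$ is infinite, $\dimloc\mu(x)\leq19/10<f_T(x)$, a contradiction.
\end{proof}

Together with the results of Section~\ref{sec:line}, this yields our main theorem.

\begin{theorem}\label{thm:main}
The set $\LD_1$ is $\GP$-complete. For every $n\geq2$, the set $\LD_n$ is $\bS^1_2$-complete, and its hardness is witnessed by functions with values in $\{5/4,7/4,2,n\}$.
\end{theorem}
\begin{proof}
The case $n=1$ is Theorem~\ref{thm:line}. For $n\geq2$, Observation~\ref{obs:upper} gives the upper bound. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the computable map sending $T$ to a code for $f_T$ reduces the condition $\pr[T]\neq2^\N$ to $\LD_n$.
\end{proof}

\section{Duality Principles and Oracles}\label{sec:dual}

J.~Lutz and N.~Lutz~\cite{LL20} compared the point-to-set principle with Frostman's lemma and with Cutler's duality principle~\cite{Cutl95}. For inequalities between local dimensions, these results fit together well. Given a code for $f$, there is a measure with $\dimloc\mu\leq f$ exactly when $\dimH\{f\leq s\}\leq s$ for all $s$, and then some $\mathbf{m}^A$ is such a measure. By Frostman's lemma~\cite{Matt95}, this fails exactly when, for some rationals $s<s'$, a nonzero measure carried by $\{f\leq s\}$ gives every ball of radius $\rho$ mass at most $\rho^{s'}$. Thus failure has a witness, and the condition is coanalytic.

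For the equation $\dimloc\mu=f$ on the line, failure still has a witness, namely a winning strategy for Spoiler in one of the games of Lemma~\ref{lem:game}. In higher dimensions there is no such duality.

\begin{corollary}\label{cor:nodual}
For $n\geq2$, no $\bP^1_2$ condition on codes is equivalent to realizability, even among codes of functions with values in $\{5/4,7/4,2,n\}$.
\end{corollary}
\begin{proof}
Otherwise Theorem~\ref{thm:main} would imply that every $\bS^1_2$ subset of $2^\N$ is $\bP^1_2$.
\end{proof}

This excludes every countable list of conditions of the form ``for each $X$ there is a $Y$ such that $R(f,X,Y)$,'' where $R$ is Borel and $X$ and $Y$ range over Polish spaces, such as those of points, compact sets, finite measures, or oracles. Dimension bounds on sublevel sets and intermediate value properties can be put in this form.

Finally, we return to the problem of building a realizing measure explicitly. The function $\dim$ is realized by a lower semicomputable measure. The next result shows that no comparable bound holds for computably presented functions in general. We regard probability measures as points of a computable Polish space in the usual way.

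\begin{corollary}\label{cor:oracle}
Let $n\geq2$, and let $A\subseteq\N$ be (lightface) $\Delta^1_2$. There is a realizable function $f:\R^n\to\{5/4,7/4,2,n\}$ that has a computable code but is not realized by any probability measure computable from $A$.
\end{corollary}
\begin{proof}
Let $S\subseteq\N$ be $\Sigma^1_2$ but not $\Delta^1_2$. There is a computable sequence of trees $T_k$ such that $k\in S$ exactly when $\pr[T_k]\neq2^\N$, that is, exactly when $f_{T_k}$ is realizable. If the corollary failed, then $k\in S$ would hold exactly when some program with oracle $A$ computes a probability measure $\mu$ with $\dimloc\mu(x)=f_{T_k}(x)$ for all $x$. This condition is $\Pi^1_1$ relative to $A$, and hence $\Delta^1_2$, a contradiction.
\end{proof}

Taking $A$ to be Kleene's $\mathcal{O}$ gives a function that no hyperarithmetical probability measure realizes. The class $\Delta^1_2$ is the right one here. The probability measures that realize a function with a computable code form a $\Pi^1_1$ set, and every nonempty $\Pi^1_1$ set has a $\Delta^1_2$ member~\cite{Mosc09}.

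\end{document}
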